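# Robust Adaptive Discrete-Time Control Barrier Certificates: Completeness up to a Disturbance Margin with Order-Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety of input-affine discrete-time systems with polytopic disturbances and $q$ unknown constant parameters that enter linearly. The barrier certificate of Liu, Alan, Shi and De Schutter covers only states that can be kept safe without adaptation. We give a certificate on the joint state of plant and estimator that contains theirs, and we prove a quantitative converse. Suppose that the dynamics are continuous, the state and input sets are compact, and some causal controller keeps an interior initial state safe against disturbances enlarged by a factor $1+\epsilon$. Then a piecewise affine certificate exists for a continuous estimator of dimension $O(\epsilon^{-(q-1)/2})$ and, if $q\ge2$, for an estimator with that order of bits. For each $q\ge 2$, a single Lipschitz plant shows that both orders are optimal, even for controllers that use no barrier function. The bounds concern online memory. The offline construction of the certificate terminates but is not efficient.

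## 1 Introduction

A safety-critical controller must respect state constraints at every time step, including the steps during which it is still learning the plant. Control Barrier Functions (CBFs) turn this requirement into a condition on the current input, which a filter can impose on any nominal controller [2], [3].

Parametric uncertainty is treated in continuous time by adaptive and robust adaptive CBFs [4], [5], and more recently by composite [6] and backup [7] variants. In discrete time, adaptive predictive filters are available for linear systems [8]. For nonlinear systems, Liu et al. [1, Theorem 2] prove that a worst-case certificate gives a feasible and safe filter for every estimator with bounded increments. All these conditions are sufficient conditions. Maximal discrete-time CBFs are studied in [9] for the robust, non-adaptive problem.

The exact adaptive problem is a game whose state includes the set of unfalsified parameters [10]. Sadraddini and Belta [11] solve it completely for finite systems, and by a possibly conservative abstraction for continuous state spaces. Learned belief-space filters follow a related idea [12]. The unfalsified set, however, has unbounded complexity. Two questions therefore arise. Can a barrier function of finitely many variables certify every state that adaptation can keep safe? If so, how much must the estimator remember?

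This paper answers both questions up to an arbitrarily small disturbance margin. Its contributions are the following.

- **A certificate with a converse** (Theorem 1). The certificate contains that of [1] and admits every input admitted there. For compact input sets, it certifies every interior state that some causal controller keeps safe against disturbances enlarged by $1+\epsilon$. The certificate of [1] has no such property for any finite enlargement (Section 6).
- **Estimators of order-optimal size** (Theorems 3 and 4). For $q\ge2$, memory of order $\epsilon^{-(q-1)/2}$ suffices, with a constant depending only on $q$ and a signal-to-noise ratio. On one fixed plant, every safe controller needs this much. Memory is measured in bits or in continuously updated real variables.
- **The price of polynomial memory** (Proposition 2 and Theorem 4). For symmetric disturbance sets, memory polynomial in $q$ costs a worst-case factor $\sqrt q$ in the tolerated disturbance, up to logarithms of $q$ and of that ratio.

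Several tools are borrowed. The finite game of Section 3.3 is the subset construction of [11], and obtaining completeness from a disturbance margin follows J. Liu [13]. The first estimator adapts the enclosing-sphere construction of Dudley and of Bronshtein and Ivanov, as used for coresets [14]. The second adapts the determinant argument of Woodruff and Yasuda [16]. Spherical codes are standard in streaming lower bounds [16], [17], as is the Borsuk–Ulam theorem for continuous encodings [18]. To our knowledge, the converse with bounded memory and the matching lower bound for safe control are new.

Section 2 fixes the setting and Section 3 presents the certificate. Section 4 constructs the estimators, Section 5 gives the lower bound, Section 6 contains an example, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The vector of ones is $\mathbf 1$, vector inequalities hold entrywise, and $[a]_+=\max\{a,0\}$. A minimum over the empty set is $+\infty$. Constants $C_q$ depend only on $q$.

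### 2.2 System description

We consider the model of [1],

$$x_{t+1}=f(x_t,u_t;\theta^*)+w_t,\qquad f(x,u;\theta)=f_{\rm d}(x)-\phi(x)^\top\theta+g(x)u. \tag{1}$$

The maps $f_{\rm d},\phi,g$ are continuous on a compact set $\mathcal X\subset\mathbb R^n$, and the input set $\mathcal U\subseteq\mathbb R^m$ is closed. The disturbance lies in a polytope $\mathcal W=\{w: Hw\le\mathbf 1\}$, and $H_i$ denotes the $i$-th row of $H$. The unknown constant $\theta^*$ lies in a polytope $\Theta\subset\mathbb R^q$. After an affine change of parameters, $\Theta$ is contained in the unit ball.

For a transition $(x,u,x')\in\mathcal X\times\mathcal U\times\mathbb R^n$, put

$$\ell_i(\theta)=H_i\big(x'-f(x,u;\theta)\big),\qquad \ell(x,u,x';\theta)=\max_i\ell_i(\theta).$$

Thus $\ell\le\kappa$ means that the transition is explained by a disturbance in $\kappa\mathcal W$. A transition is *possible* if $\ell\le1$ for some $\theta\in\Theta$. Each $\ell_i$ is affine with gradient $a_i=\phi(x)H_i^\top$. We fix a bound $R\ge1$ on all $\|a_i\|$ over $\mathcal X$, which acts as a signal-to-noise ratio.

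### 2.3 Robust safe control

Safety is specified by sets $\mathcal S_\theta\subseteq\mathcal X$. We write $\mathcal S^\circ$ for the interior of $\bigcap_{\theta\in\Theta}\mathcal S_\theta$.

**Definition 1 (Adaptively safe states).** For $\kappa\ge1$, the set $\mathcal A_\kappa$ consists of those $x_0$ for which some causal controller $u_t=\pi_t(x_0,\dots,x_t)\in\mathcal U$ achieves $x_t\in\mathcal S_{\theta^*}$ for all $t$, all $\theta^*\in\Theta$ and all disturbances in $\kappa\mathcal W$.

The certificate of [1] concerns a function $B^\circ(x,\theta)$ with Lipschitz constants $L_x,L_\theta$. It requires that each $x\in\mathcal X$ admit $u\in\mathcal U$ with

$$\min_{\theta\in\Theta}\{B^\circ(f(x,u;\theta),\theta)-B^\circ(x,\theta)\}-L_x\bar w-E^\star(x)\ \ge\ -\alpha\Big(\min_{\theta\in\Theta} B^\circ(x,\theta)-\frac{\bar\varepsilon^2}{2\gamma}\Big). \tag{2}$$

Here $\bar w=\max_{\mathcal W}\|w\|$, $\gamma>0$, $\bar\varepsilon\ge\operatorname{diam}\Theta$, and the penalty satisfies $E^\star(x)\ge L_x\|\phi(x)\|\bar\varepsilon$. The function $\alpha$ is increasing, with $\alpha(0)=0$ and $\alpha(r)<r$ for $r>0$. The argument in [1] tacitly needs successor states to remain in $\mathcal X$. We make this explicit by taking $B^\circ$ Lipschitz on $\mathbb R^n\times\Theta$ and negative outside $\mathcal X$.

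### 2.4 Online parameter estimation

An estimator has a state $z_t\in\mathcal Z$, an update $z_{t+1}=\mathcal T(z_t,x_t,u_t,x_{t+1})$ defined on possible transitions, and a set estimate $\hat\Theta(z_t)\subseteq\Theta$. It is *valid* if $\theta^*\in\hat\Theta(z_t)$ along every trajectory.

Its number of *bits* is $\log_2|\mathcal Z|$. It is *continuous of dimension $d$* if $\mathcal Z\subseteq\mathbb R^d$ and $\mathcal T$ is a continuous function of $z$, $x$ and the residual $x'-f_{\rm d}(x)-g(x)u$. Some such regularity is needed, since one real number can otherwise encode the whole data record.

**Definition 2 (Tight estimator).** Let $\sigma\ge1$ and $\eta>0$. A valid estimator is *$(\sigma,\eta)$-tight* if $\hat\Theta(z)=\{\theta\in\Theta:F(z,\theta)\le0\}$ for a function $F$ that is 1-Lipschitz in $\theta$ and has the following property. For all $z\in\mathcal Z$, $\theta\in\Theta$ and possible transitions, with $z'=\mathcal T(z,x,u,x')$,

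$$F(z',\theta)\ge F(z,\theta),\qquad\text{and}\qquad \ell(x,u,x';\theta)>\sigma\ \Longrightarrow\ F(z',\theta)\ge\eta. \tag{3}$$

A tight estimator permanently rejects each parameter that fails to explain the data even with $\sigma\mathcal W$. No excitation or convergence is required.

## 3 Robust adaptive safe control

This section defines the certificate, states the main theorem and constructs the barrier function.

### 3.1 Problem formulation

Fix a valid estimator and a function $\alpha$ with $0\le\alpha(r)\le r$ for $r\ge0$. For $B:\mathbb R^n\times\mathcal Z\times\Theta\to\mathbb R$, let

$$\Theta_B(x,z)=\{\theta\in\hat\Theta(z):B(x,z,\theta)\ge0\}.$$

The admissible set $\mathcal U_B(x,z)$ consists of the inputs $u\in\mathcal U$ such that

$$B\big(x',\mathcal T(z,x,u,x'),\theta\big)-B(x,z,\theta)\ge-\alpha\big(B(x,z,\theta)\big) \tag{4}$$

for all $\theta\in\Theta_B(x,z)$ and $x'\in f(x,u;\theta)+\mathcal W$.

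**Definition 3 (Certificate).** The function $B$ is a *certificate* if $\theta\in\Theta_B(x,z)$ implies $x\in\mathcal S_\theta$ and $\mathcal U_B(x,z)\ne\emptyset$. It *certifies* $x_0$ if $B(x_0,z_0,\theta)\ge0$ for all $\theta\in\Theta$.

Condition (2) treats the estimator update as a perturbation. In (4), the information gained from a transition can offset the motion of the state.

### 3.2 Safety and its converse

**Theorem 1 (Robust adaptive safety).**

(i) *Let $B$ be a certificate for a valid estimator, with $B(x_0,z_0,\theta^*)\ge0$. Under any choice of inputs $u_t\in\mathcal U_B(x_t,z_t)$, these sets remain non-empty, and $B(x_t,z_t,\theta^*)\ge0$ and $x_t\in\mathcal S_{\theta^*}$ for all $t$. In particular, every certified state lies in $\mathcal A_1$.*

(ii) *Let $\mathcal U$ be compact, let $0<\epsilon\le1$, and let $\mathcal X_0\subseteq\mathcal A_{1+\epsilon}\cap\mathcal S^\circ$ be non-empty and compact. There is a continuous estimator of dimension*

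$$d\le 2q\,(98R/\epsilon)^{(q-1)/2}$$

*and a Lipschitz, piecewise affine certificate $B(x,z)$ that certifies all of $\mathcal X_0$. If $q\ge2$, the same function does so for an estimator with at most $C_q(R/\epsilon)^{(q-1)/2}$ bits.*

The proof is in Appendix A. To interpret the theorem, let $\mathcal U$ be compact, fix $x_0\in\mathcal S^\circ$, and scale $\mathcal W$. A certificate exists at every scale below the supremum that causal controllers can tolerate, and at no scale above it.

The next proposition, also proved in Appendix A, compares Theorem 1 with [1].

**Proposition 1.** *Let $B^\circ$ satisfy (2).*

(a) *Take an estimator as in [1], with the data record as its state $z$ and with point estimate $\hat\theta=\hat\theta(z)$. Let $\Gamma\succ0$ have least eigenvalue $\gamma$. Then*

$$B(x,z,\theta)=B^\circ(x,\hat\theta)-\tfrac12(\hat\theta-\theta)^\top\Gamma^{-1}(\hat\theta-\theta)$$

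*is a certificate for $\mathcal S_\theta=\mathcal X$, and $\mathcal U_B$ contains the admissible set of [1, Theorem 2].*

(b) *For every valid estimator, $B=B^\circ(x,\theta)$ is a certificate for $\mathcal S_\theta=\{B^\circ(\cdot,\theta)\ge0\}$. This remains true if (2) is weakened by setting $E^\star=0$ and $\bar\varepsilon=0$.*

(c) *For each $\hat\theta\in\Theta$, a static feedback keeps $\{B^\circ(\cdot,\hat\theta)\ge0\}$ invariant, even if the parameter varies arbitrarily within $\Theta$ at every step.*

By (a), Theorem 1(i) recovers the invariance statement of [1]. By (b), a weaker hypothesis already gives safety for the true parameter. By (c), condition (2) never covers a state at which adaptation is needed.

### 3.3 Construction of the barrier function

Let $\mathcal U$ be compact, $1\le\sigma<\kappa$ and $\omega=(\kappa-\sigma)/2$. For $\delta>0$, choose finite $\delta$-nets $\mathcal U_\delta\subseteq\mathcal U$ and $\Theta_\delta\subseteq\Theta$.

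A *position* is a pair $(\xi,P)$ with $\xi\in2\delta\mathbb Z^n$ and $\emptyset\ne P\subseteq\Theta_\delta$. It is *safe* if $\xi+[-2\delta,2\delta]^n\subseteq\mathcal S_\theta$ for every $\theta\in\Theta$ within distance $\delta$ of $P$. For $u\in\mathcal U_\delta$, the *$u$-successors* of a safe position are the positions $(\xi',P')$ with

$$P'=\{\vartheta\in P:\ell(\xi,u,\xi';\vartheta)\le\sigma+\omega\}\neq\emptyset .$$

Let $\mathcal K$ be the largest set of safe positions in which every member has an input whose successors all lie in $\mathcal K$. There are finitely many safe positions, so repeated deletion finds $\mathcal K$ in finitely many steps. Define

$$B(x,z)=\max_{(\xi,P)\in\mathcal K}\ \min\Big\{\delta,\ \ 2\delta-\|x-\xi\|_\infty,\ \ \min_{\vartheta\in\Theta_\delta\setminus P}F(z,\vartheta)-2\delta\Big\}. \tag{5}$$

**Theorem 2 (Separation).** *In this setting, let $\eta>0$ and let $\mathcal X_0\subseteq\mathcal A_\kappa\cap\mathcal S^\circ$ be non-empty and compact. For all sufficiently small $\delta$, every $(\sigma,\eta)$-tight estimator and every $\alpha$, the function (5) is a certificate that certifies all of $\mathcal X_0$.*

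The proof is in Appendix B. The set $\mathcal K$ depends on the estimator only through $\sigma$ and $\eta$, so the modular design of [1] is retained.

**Remark 1.** A safety filter may return any admissible input close to the nominal one. Condition (4) is semi-infinite and generally non-convex. However, when $B\ge0$, the input attached to a maximizing position in (5) is always admissible. The set $\mathcal K$ can be very large. It is fixed offline and is not counted as memory.

## 4 Online estimation with bounded memory

Let $1<\sigma\le2$, $h=\sqrt{(\sigma-1)/R}$ and $\eta=h^2/4$. Choose a maximal $h$-separated set $p_1,\dots,p_d$ on the sphere $\|p\|=3$ in $\mathbb R^q$. For each $j$, the estimator stores the radius $z[j]$ of an open ball around $p_j$ that excludes $\theta^*$:

$$z_0=0,\qquad F(z,\theta)=\max_j\big(z[j]-\|\theta-p_j\|\big).$$

After each transition it sets

$$z'[j]=\max\Big\{z[j],\ \max_iA_i(p_j)\Big\},\qquad A_i(p)=\frac{\ell_i(p)-1}{\max\{\|a_i\|,(\sigma-1)/2\}}. \tag{6}$$

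The update is causal and needs no optimization. Its *rounded version* rounds each $z'[j]$ down to a multiple of $\eta$, and takes the reachable states as $\mathcal Z$.

**Theorem 3 (Bounded memory).** *Both versions of (6) are $(\sigma,\eta)$-tight. The first is continuous of dimension $d\le2q\,(49R/(\sigma-1))^{(q-1)/2}$. For $q\ge2$, the second has at most $C_q(R/(\sigma-1))^{(q-1)/2}$ bits.*

A much smaller estimator suffices if a large margin is available.

**Proposition 2.** *Let $\mathcal W=-\mathcal W$ and $M=(q+1)\lceil4\log_2(R+3)\rceil$. There is a $(3\sqrt M+1,\,1/R)$-tight estimator with $O(q^2\log^2(2qR))$ bits.*

Both results are proved in Appendix C. With the second estimator, Theorem 2 applies to every $\kappa>3\sqrt M+1$, a threshold of order $\sqrt{q\log(2R)}$.

## 5 Inherent memory requirement

We now show that no other design can use memory of smaller order. For $\kappa>1$, put

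$$\Lambda(\kappa)=\Big(1+\frac1{4\kappa(\kappa-1)}\Big)^{(q-1)/2}.$$

**Theorem 4 (Lower bound).** *For each $q\ge2$ there are a plant (1) with Lipschitz $f_{\rm d},\phi,g$ and compact $\mathcal U$, a compact safe set independent of $\theta$, and a state $x_0\in\mathcal S^\circ$ with the following property. Let $\kappa>1$ satisfy $\Lambda(\kappa)\ge4$, and let $\mathcal W=\kappa^{-1}[-1,1]^n$. Then $x_0\in\mathcal A_\kappa$, and one can take $R=3\kappa$. If a controller*

$$u_t=k_t(x_t,z_t),\qquad z_{t+1}=\mathcal T(z_t,x_t,u_t,x_{t+1})$$

*is safe from $x_0$ for all $\theta^*\in\Theta$ and all disturbances in $\mathcal W$, then its estimator has more than $\Lambda(\kappa)/8$ bits. If the estimator is continuous, its dimension exceeds $\Lambda(\kappa)/8$. The maps $k_t$ are arbitrary.*

The proof is in Appendix D. Every certificate of $x_0$ yields a controller of this form. There are three consequences.

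1. For $\epsilon\le1$ we have $\Lambda(1+\epsilon)\ge(8\epsilon)^{-(q-1)/2}$ and $3(1+\epsilon)\le6$. On this plant, the least number of bits and the least dimension are therefore both of exact order $\epsilon^{-(q-1)/2}$ as $\epsilon\to0$.
2. The margin in Theorem 1(ii) cannot be dropped. The plant can be kept safe against $[-1,1]^n$, but not with finitely many bits or with a continuous estimator of finite dimension.
3. Since $\Lambda(\kappa)\ge e^{(q-1)/(8\kappa^2)}$, memory polynomial in $q$ forces $\kappa=\Omega(\sqrt{q/\log q})$. Proposition 2 is thus optimal up to logarithmic factors.

## 6 Example

Consider the scalar plant $x_{t+1}=\theta^*x_t+u_t+w_t$, a standard test case in worst-case adaptive control [19]. Let $\Theta=\mathcal U=\mathcal X=\mathcal S_\theta=[-1,1]$ and $|w_t|\le\bar w$, where $0<\bar w\le1/3$.

For every $x$ and $u$, some $\theta$ and $w$ give $|x'|\ge|x|+\bar w$. Hence no non-empty bounded set is invariant when the parameter may vary. By Proposition 1(c), the theorem of [1] covers no initial state, for any barrier function and however small $\bar w$ is.

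Now let $z=(\hat\theta,\rho)$ be the midpoint and half-width of the interval of unfalsified parameters. Then $\rho'\le\rho\le1$ and $\rho'|x|\le\bar w$. Take $\alpha(r)=r$ and

$$B(x,z)=\min\{3\bar w-|x|,\ 2\bar w-\rho|x|\}.$$

If $B(x,z)\ge0$, the input $u=-\hat\theta x$ gives

$$|x'|\le\rho|x|+\bar w\le3\bar w,\qquad \rho'|x'|\le\rho\,\rho'|x|+\rho'\bar w\le2\bar w .$$

So $B$ is a certificate, and it certifies $[-2\bar w,2\bar w]$. The case $\bar w=1/3$ shows that $0\in\mathcal A_{1/(3\bar w)}$ for every smaller $\bar w$. Thus no finite disturbance margin makes (2) necessary.

## 7 Conclusions and future work

With compact input sets, a barrier function of the plant and estimator states certifies every interior state that is adaptively safe with a disturbance margin $\epsilon$. For fixed $q\ge2$ and bounded $R$, the worst-case memory needed is of order $\epsilon^{-(q-1)/2}$. We have not determined the optimal dependence on $R$, and the plant in the lower bound is built for the purpose. It remains open which structured classes, such as linear plants with convex constraints, admit smaller estimators and efficient synthesis.

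## Appendix A. Proofs of Theorem 1 and Proposition 1

**Theorem 1(i).** Suppose that $B(x_t,z_t,\theta^*)\ge0$. By validity, $\theta^*\in\Theta_B(x_t,z_t)$. Hence $x_t\in\mathcal S_{\theta^*}$ and $\mathcal U_B(x_t,z_t)\ne\emptyset$. For any admissible input, (4) and $\alpha(r)\le r$ give $B(x_{t+1},z_{t+1},\theta^*)\ge0$. Induction completes the proof.

**Theorem 1(ii).** Apply Theorems 2 and 3 with $\kappa=1+\epsilon$ and $\sigma=1+\epsilon/2$. Both estimators use the same $F$ and $\eta$. With this $F$, the function (5) is formed from finitely many affine functions by maxima and minima. ∎

**Proposition 1.** For (a), let $\Delta=\hat\theta(z')-\hat\theta(z)$, which in [1] is known before $u$ is chosen. Let $\varepsilon$ be the current error bound used there, so that $\|\hat\theta-\theta\|\le\varepsilon$ on $\hat\Theta(z)$. For $\theta\in\hat\Theta(z)$, Lipschitz continuity and $\|\Gamma^{-1}\|=1/\gamma$ bound the left side of (4) from below by

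$$B^\circ(f(x,u;\hat\theta),\hat\theta)-B^\circ(x,\hat\theta)-L_x(\bar w+\|\phi(x)\|\varepsilon)-L_\theta\|\Delta\|-\frac{\|\Delta\|^2+2\|\Delta\|\varepsilon}{2\gamma}.$$

The online condition of [1] says that this expression is at least $-\alpha(B^\circ(x,\hat\theta)-\varepsilon^2/(2\gamma))$. That quantity is at least $-\alpha(B(x,z,\theta))$, so (4) holds. Such inputs exist by [1, Theorem 2], and $B\ge0$ implies $x\in\mathcal X$.

For (b), take the input in (2). For all $\theta$ and $w$,

$$B^\circ(f(x,u;\theta)+w,\theta)-B^\circ(x,\theta)\ge-\alpha\big(\min_\vartheta B^\circ(x,\vartheta)\big)\ge-\alpha(B^\circ(x,\theta)).$$

For (c), the same input gives, for all $\theta$ and $w$,

$$B^\circ(f(x,u;\theta)+w,\hat\theta)\ge B^\circ(f(x,u;\hat\theta),\hat\theta)-L_x\bar w-E^\star(x)\ge B^\circ(x,\hat\theta)-\alpha(B^\circ(x,\hat\theta)).$$

The right side is non-negative whenever $B^\circ(x,\hat\theta)\ge0$. ∎

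## Appendix B. Proof of Theorem 2

Distances between states are measured in $\|\cdot\|_\infty$. The function $\ell$ is uniformly continuous on $\mathcal X\times\mathcal U\times\mathbb R^n\times\Theta$. Take $\delta$ so small that:

- $3\delta\le\eta$;
- $\mathcal X_0+[-3\delta,3\delta]^n\subseteq\mathcal S^\circ$;
- $\ell$ changes by at most $\omega$ when each of its four arguments moves by at most $2\delta$.

*Step 1: (5) is a certificate.* Suppose that $\beta=B(x,z)\ge0$ is attained at $(\xi,P)$, and let $\theta\in\hat\Theta(z)$. Choose $\vartheta\in\Theta_\delta$ within $\delta$ of $\theta$. Then $F(z,\vartheta)\le\delta<2\delta$, which forces $\vartheta\in P$. The position is safe and $\|x-\xi\|_\infty\le2\delta$, so $x\in\mathcal S_\theta$.

Let $u$ be an input for which all successors of $(\xi,P)$ lie in $\mathcal K$. It does not depend on $\theta$. Let $x'\in f(x,u;\theta)+\mathcal W$, and choose a lattice point $\xi'$ within $\delta$ of $x'$. Then $\ell(\xi,u,\xi';\vartheta)\le1+\omega\le\sigma+\omega$. Hence $\xi'$ determines a successor $(\xi',P')\in\mathcal K$.

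We evaluate (5) at $(x',z')$ using this position. The first two terms are at least $\delta\ge\beta$. For the third term, let $\vartheta'\in\Theta_\delta\setminus P'$.

- If $\vartheta'\notin P$, then (3) gives $F(z',\vartheta')-2\delta\ge F(z,\vartheta')-2\delta\ge\beta$.
- If $\vartheta'\in P$, then $\ell(\xi,u,\xi';\vartheta')>\sigma+\omega$, so $\ell(x,u,x';\vartheta')>\sigma$. Now (3) gives $F(z',\vartheta')-2\delta\ge\eta-2\delta\ge\delta\ge\beta$.

Thus $B(x',z')\ge B(x,z)$, and (4) holds for every $\alpha$.

*Step 2: (5) certifies $\mathcal X_0$.* Let $x_0\in\mathcal X_0$, and let $\pi$ be safe from $x_0$ against $\kappa\mathcal W$. Choose a lattice point $\xi_0$ within $\delta$ of $x_0$, and put $P_0=\Theta_\delta$.

Generate plays as follows, writing $\tilde x_0=x_0$ and $\tilde x_k=\xi_k$ for $k\ge1$. At step $k$, fix $u_k\in\mathcal U_\delta$ within $\delta$ of $\tilde u_k=\pi_k(\tilde x_0,\dots,\tilde x_k)$. Then let $(\xi_{k+1},P_{k+1})$ be any $u_k$-successor.

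We show by induction that all positions in these plays are safe. The initial position is safe by the choice of $\delta$. For $t\ge1$, let $\theta\in\Theta$ be within $\delta$ of some $\vartheta\in P_t$, and let $\|x-\xi_t\|_\infty\le2\delta$. The sets $P_k$ are nested, so $\ell(\xi_k,u_k,\xi_{k+1};\vartheta)\le\sigma+\omega$ for all $k<t$. Consequently, every transition of $(\tilde x_0,\dots,\tilde x_{t-1},x)$ with inputs $\tilde u_k$ has $\ell\le\sigma+2\omega=\kappa$ at $\theta$. This sequence is a trajectory under $\pi$ with parameter $\theta$ and disturbances in $\kappa\mathcal W$. Hence $x\in\mathcal S_\theta$, as required.

Each position in these plays has an input whose successors also occur in the plays. All these positions therefore lie in $\mathcal K$. In particular $(\xi_0,\Theta_\delta)\in\mathcal K$, which gives $B(x_0,z_0)=\delta>0$. ∎

## Appendix C. Proofs for the estimators

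### C.1 Proof of Theorem 3

*Dimension.* The open balls of radius $h/2$ around the $p_j$ are disjoint and lie in the shell with radii $3\pm h/2$. Since $h\le1$,

$$d\le\frac{(3+h/2)^q-(3-h/2)^q}{(h/2)^q}\le2q(1+6/h)^{q-1}\le2q(7/h)^{q-1}.$$

Continuity is clear from (6).

*Validity.* We have $F(0,\theta)<0$ on $\Theta$. Each $A_i$ is 1-Lipschitz and satisfies $A_i(\theta^*)\le0$. Hence $A_i(p_j)\le\|p_j-\theta^*\|$, and the update preserves $F(z,\theta^*)\le0$. So does rounding down.

*Tightness.* The function $F$ is 1-Lipschitz in $\theta$, and no coordinate of $z$ decreases in either version. Suppose that $\ell_i(\theta)>\sigma$ for some $\theta\in\Theta$ and a possible transition. Some other point of the unit ball has $\ell_i\le1$, so $\|a_i\|>(\sigma-1)/2$. Thus $A_i$ has a unit gradient $e$, and $A_i(\theta)>(\sigma-1)/R=h^2$.

The ray from $\theta$ in direction $e$ meets the sphere at distance at least 2. By maximality, some $p_j$ lies within $h$ of the meeting point. Write $p_j-\theta=\tau e+v$ with $v\perp e$. Then $\tau\ge1$ and $\|v\|\le h$, so

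$$\|p_j-\theta\|\le\tau+h^2/2,\qquad A_i(p_j)>\tau+h^2 .$$

Therefore $F(z',\theta)>h^2/2=2\eta$. Rounding loses less than $\eta$.

*Bits.* We use Bronshtein's theorem [15]: for $q\ge2$ and $0<\nu\le1$, the family of non-empty compact convex subsets of the ball of radius 3 in $\mathbb R^q$ is covered by $\exp(C_q\nu^{-(q-1)/2})$ Hausdorff balls of radius $\nu$.

Rounding down commutes with maxima. Hence every reachable state is the rounded vector $(\Psi(p_j))_j$, where $\Psi$ is the maximum of zero and finitely many functions $e^\top p+b$. These functions have $\|e\|\le1$. They also have $b\le1$, since each is non-positive somewhere in $\Theta$. Those with $b<-3$ are negative on the sphere and can be omitted.

On $\|p\|=3$, the function $e^\top p+b+3$ is the support function of the ball with centre $e$ and radius $(b+3)/3$. Thus $\Psi+3$ agrees on the sphere with the support function of a compact convex subset of the ball of radius 3. Within one Hausdorff ball of radius $\eta/3$, each value $\Psi(p_j)$ varies over an interval of length at most $2\eta$. It therefore has at most three rounded values, and

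$$|\mathcal Z|\le3^d\exp\big(C_q(\eta/3)^{-(q-1)/2}\big).$$

Taking logarithms gives the claim. ∎

### C.2 Proof of Proposition 2

By symmetry of $\mathcal W$, we have $\ell=\max_i|\ell_i|$. For a possible transition, $\ell_i(\theta)=a_i^\top\theta+b_i$ with $\|a_i\|\le R$ and $|b_i|\le R+1$. Round these coefficients towards zero to multiples of $1/(q+1)$. The resulting function $\tilde\ell_i$ differs from $\ell_i$ by at most 1 on $\Theta$.

The state $z$ is an initially empty list of rounded functions, and

$$F(z,\theta)=\Big(\max_{\tilde\ell\in z}|\tilde\ell(\theta)|-2\Big)\Big/R,$$

where the maximum over the empty list is 0. The rows $i$ are processed one at a time. We append $\tilde\ell_i$ if some $\theta\in\Theta$, called a witness, satisfies $F(z,\theta)\le1/R$ and $|\tilde\ell_i(\theta)|>3\sqrt M$.

Validity, monotonicity and the Lipschitz bound are immediate. If $|\ell_i(\theta)|>3\sqrt M+1$, then either $F(z,\theta)>1/R$ already or $\theta$ is a witness. In both cases $F(z',\theta)>1/R$, so the estimator is tight.

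Suppose that the list reaches length $M$, with coefficient vectors $c_k\in\mathbb R^{q+1}$ and witnesses $\theta_k$. Put

$$\nu_k=(\theta_k,1),\qquad G_k=\tfrac12I+\tfrac19\sum_{l<k}c_lc_l^\top .$$

Since $|c_l^\top\nu_k|\le3$ for $l<k$, we have $\nu_k^\top G_k\nu_k\le k\le M$. By Cauchy–Schwarz,

$$9M<(c_k^\top\nu_k)^2\le M\,c_k^\top G_k^{-1}c_k .$$

Hence $\det G_{k+1}>2\det G_k$, and $\det(2G_{M+1})>2^M$.

Let $y=M/(q+1)$. Since $\|c_k\|^2\le2(R+1)^2$, bounding the determinant by the trace gives $2^y<1+y(R+1)^2$. But $y\ge8$ implies $1+y\le2^{y/2}$, and the definition of $y$ implies $(R+1)^2\le2^{y/2}$. This is a contradiction.

The list therefore has fewer than $M$ entries. Each entry has $q+1$ coefficients with $O(qR)$ possible values, which gives the bit count. ∎

## Appendix D. Proof of Theorem 4

The disturbance chooses which of two linear functions of $\theta^*$ is measured. Much later, the controller must predict one of the two, so it must remember the choice. A clock in the plant schedules ever longer batches of such tasks.

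*Step 1: Directions.* Choose unit vectors $v_{1,+},v_{1,-},v_{2,+},v_{2,-},\dots$ in $\mathbb R^q$ successively, each minimizing its largest absolute inner product with its predecessors.

For $v$ uniform on the sphere and a unit vector $e$, the variable $1-(v^\top e)^2$ has density proportional to $y^{(q-3)/2}(1-y)^{-1/2}$. The second factor is increasing, so the distribution function is at most $y^{(q-1)/2}$. Thus $\{v:|v^\top e|\ge1/(2\kappa-1)\}$ has measure at most $1/\Lambda(\kappa)$, and fewer than $\Lambda(\kappa)$ such sets cannot cover the sphere. It follows that, for every $\kappa>1$, distinct vectors $v,v'$ among the first $\lfloor\Lambda(\kappa)\rfloor$ satisfy

$$|v^\top v'|<\frac1{2\kappa-1}. \tag{7}$$

*Step 2: Schedule.* For $j\ge0$, define $\kappa_j$ by $\Lambda(\kappa_j)=2^{j+2}$, and put

$$\varrho_j=2(1-1/\kappa_j),\qquad M_j=\max\{1,\lfloor1/\varrho_j\rfloor\},\qquad I_j=\{2^j,\dots,2^{j+1}-1\}.$$

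The numbers $\varrho_j$ decrease and are of exact order $2^{-2j/(q-1)}$. Moreover, $\min\{1,\varrho_j\}\le1/M_j\le2\varrho_j$.

We define triples $(V_{t,+},V_{t,-},b_t)$ for $t\ge0$ in stages $j=0,1,\dots$. Stage $j$ consists of two sweeps through $I_j$. In each sweep, index $i$ occupies $2M_j+1$ steps, during which

$$V_{t,\pm}=\lambda v_{i,\pm},\qquad \lambda=0,\tfrac1{M_j},\dots,1,\dots,\tfrac1{M_j},0 .$$

We set $b_t=0$ in the first sweep and $b_t=\lambda$ in the second. Let $t_i$ and $t_i'$ be the times at which $\lambda=1$ for index $i$ in the first and second sweep. Pad the stage with zero triples to length $n_j^q$, where $n_j$ is the least odd integer that allows this. Put $r_t=\varrho_j$ throughout stage $j$. Since $n_j^q=O(\varrho_j^{-(q+1)/2})$ and $q\ge2$, we have $\sum_j\varrho_jn_j<\infty$.

For each $j$, tile a cube in $\mathbb R^q$ by $n_j^q$ cubes of side $3\varrho_j$. As $n_j$ is odd, the back-and-forth ordering visits all tiles through adjacent ones, from one corner to the opposite corner. Place the large cubes corner to corner along the diagonal, and let $\xi_t$ be the centre of the $t$-th tile. The points $p_t=(\xi_t,V_{t,+},V_{t,-},b_t)\in\mathbb R^{3q+1}$ form a bounded sequence with

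$$\|p_{t+1}-p_t\|_\infty\le3r_t,\qquad \|p_t-p_l\|_\infty\ge\tfrac32(r_t+r_l)\quad(t\ne l). \tag{8}$$

*Step 3: Clock.* Write $\hat p=(p,-p)$, and let $Q_t$ be the open maximum-norm ball of radius $r_t$ around $\hat p_t$. By (8), for $t\neq l$,

$$\operatorname{dist}_\infty(Q_t,Q_l)\ge\tfrac13\|p_t-p_l\|_\infty,\qquad \|p_{t+1}-p_{l+1}\|_\infty\le3\|p_t-p_l\|_\infty .$$

Hence the functions $\tau,V_\pm,b$ that equal $p_{t+1},V_{t,\pm},b_t$ on $Q_t$ are Lipschitz on $\bigcup_tQ_t$. Extend them coordinatewise to bounded Lipschitz functions on the whole space, and project $V_\pm$ onto the unit ball. Define the bounded Lipschitz functions

$$\psi(c)=\sup_t\,[r_t-\|c-\hat p_t\|_\infty]_+,\qquad D(c)=\big[\psi(\widehat{\tau(c)})-2\psi(c)\big]_+ .$$

The clock is

$$c_{t+1}=\widehat{\tau(c_t)}-D(c_t)\mathbf 1-\mathbf 1+w_{c,t},\qquad c_0=\hat p_0 .$$

It has two properties.

**(P1)** *If $\|w_{c,t}\|_\infty\le1$ for all $t$, then $c_t\in Q_l$ implies $l=t$ and $c_k\in Q_k$ for all $k\le t$.*

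Indeed, suppose that $c_{t+1}\in Q_l$. Then $\hat p_l-r_l\mathbf 1<c_{t+1}\le\widehat{\tau(c_t)}-D(c_t)\mathbf 1$. The two halves of this inequality give

$$\|\tau(c_t)-p_l\|_\infty+D(c_t)<r_l .$$

Thus $D(c_t)<\psi(\widehat{\tau(c_t)})$, which forces $\psi(c_t)>0$. So $c_t\in Q_k$ for some $k$, and $\|p_{k+1}-p_l\|_\infty<r_l$. By (8), $l=k+1$. Since $c_0$ lies only in $Q_0$, induction proves (P1).

**(P2)** *If $0<\mu<1$ and $w_{c,t}=\mu\mathbf 1$ for all $t$, then $c_t=\hat p_t-(1-\mu)\mathbf 1\in Q_t$ for every $t\ge1$ with $r_t\ge2(1-\mu)$.*

Indeed, $\|c_t-\hat p_t\|_\infty\le r_t/2$ gives $2\psi(c_t)\ge r_t\ge r_{t+1}=\psi(\hat p_{t+1})$. Hence $D(c_t)=0$, and induction applies.

*Step 4: Plant.* Let $\Theta$ be a polytope between the balls of radii $2/3$ and 1. Let $\mathcal U=[-4,4]^2$ and $\chi(s)=\min\{1,[1+\kappa_0s]_+\}$. The state is $x=(c,s,o,y_+,y_-)$, with $x_0=(\hat p_0,0,0,0,0)$. The remaining dynamics are

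$$s'=w_s,\qquad o'=b(c)u[1]+w_o,\qquad y_\pm'=3\chi(\pm s)V_\pm(c)^\top\theta^*-b(c)u[2]+w_\pm .$$

This plant has the form (1), with Lipschitz data and $R=3\kappa$. All right-hand sides are bounded. We can therefore choose a box $\mathcal X$ whose interior contains $x_0$ and all successors under disturbances in $[-1,1]^n$.

Call a state *unsafe* if $c\in Q_{t_i'+1}$ for some $i$ and, for some sign $\varsigma$, both $\varsigma o>-1$ and $|y_\varsigma|>2$. The other states of $\mathcal X$ form a compact safe set with $x_0$ in its interior. Neither the dynamics nor the safe set depends on $\kappa$.

*Step 5: A safe controller for $\kappa\mathcal W=[-1,1]^n$.* At time $t_i$, record a sign $\varsigma_i$ with $\varsigma_is_{t_i}\ge0$. One step later, record the value $m_i$ of $y_{\varsigma_i}$. At time $t_i'$, apply

$$u=\big(2\varsigma_i,\ \chi(\varsigma_is_{t_i'})\,m_i\big).$$

Apply $u=0$ at all other times. Since $|m_i|\le4$, these inputs lie in $\mathcal U$.

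Suppose that $c_t\in Q_{t_i'+1}$. By (P1), $t=t_i'+1$ and the clock has followed the schedule. Thus $|m_i-3v_{i,\varsigma_i}^\top\theta^*|\le1$. At time $t$ we then have $|y_{\varsigma_i}|\le2$ and $-\varsigma_io\le-1$, so the state is safe. Hence $x_0\in\mathcal A_\kappa$.

*Step 6: Reference runs.* Let $\mu=1/\kappa$, and let $j$ be the largest integer with $2^{j+2}\le\Lambda(\kappa)$. Then $N:=2^j>\Lambda(\kappa)/8$ and $\kappa\le\kappa_j\le\kappa_0$. In particular, $\varrho_j\ge2(1-\mu)$ and $\chi(-\mu)=0$.

Fewer than $2^{j+2}$ directions occur up to stage $j$, so they satisfy (7). Also,

$$1-\frac1{M_j}\le[1-\varrho_j]_+\le[2\mu-1]_+<\frac{\mu}{2-\mu}=\frac1{2\kappa-1}.$$

These are finitely many strict inequalities. We can therefore choose $A\in(2-\mu,2]$ such that, for all distinct directions $v,v'$ occurring up to stage $j$,

$$A(1-1/M_j)\le\mu,\qquad A|v^\top v'|\le\mu. \tag{9}$$

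Fix a safe controller as in the theorem. For $\beta\in[-1,1]^{I_j}$, define a reference run with $\theta^*=0$, $w_c=\mu\mathbf 1$ and $w_o=w_\pm=0$. Choose $w_s$ so that $s_{t_i}=\mu\beta_i$ for $i\in I_j$, and $s_t=0$ at all other times. These disturbances lie in $\mathcal W$. By (P2), $c_t\in Q_t$ until the end of stage $j$.

Let $t^*$ be the first time of the second sweep of stage $j$, and put $\zeta(\beta)=z_{t^*}$. Up to the start of stage $j$, the run does not depend on $\beta$. During the first sweep of that stage the input has no effect, so states and residuals are continuous in $\beta$. Moreover, $x_{t^*}$ does not depend on $\beta$. In particular, $\zeta$ is continuous whenever the estimator is.

*Step 7: The controller must distinguish the runs.* We claim that

$$\beta_i=-\beta'_i\in\{-1,1\}\ \text{ for some } i\quad\Longrightarrow\quad\zeta(\beta)\ne\zeta(\beta'). \tag{10}$$

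Suppose otherwise. The two runs then coincide from $t^*$ on, so they apply the same input $u$ at time $t_i'$. Choose a sign $\varsigma$ with $\varsigma u[1]\ge0$, and take the run whose $i$-th entry is $-\varsigma$. Let $\theta=\pm\frac A3v_{i,\varsigma}\in\Theta$, with the sign chosen so that $|3v_{i,\varsigma}^\top\theta-u[2]|\ge A$.

Consider the terms $3\chi(\pm s_t)V_{t,\pm}^\top\theta$ along this run for $t<t_i'$. The term for channel $\varsigma$ at time $t_i$ vanishes, because $\chi(-\mu)=0$. Every other term involves either a different direction or a factor $\lambda\le1-1/M_j$. By (9), its magnitude is at most $\mu$, so an admissible $w_\pm$ cancels it. The plant with parameter $\theta$ can therefore reproduce the reference run up to time $t_i'$, and the controller applies the same input $u$.

At that step, take $w_c=\mu\mathbf 1$, $w_o=0$, and $w_\varsigma=\pm\mu$ with the sign that increases $|y_\varsigma'|$. The next state satisfies

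$$c\in Q_{t_i'+1},\qquad \varsigma o\ge0,\qquad |y_\varsigma|\ge A+\mu>2 .$$

It is unsafe, which proves (10).

By (10), $\zeta$ is injective on $\{-1,1\}^N$, so the estimator has at least $N$ bits. Also, $\zeta(\beta)\ne\zeta(-\beta)$ on the whole boundary of $[-1,1]^N$. By the Borsuk–Ulam theorem, every continuous map from this boundary to $\mathbb R^d$ with $d<N$ identifies an antipodal pair. A continuous estimator therefore has dimension at least $N$. ∎
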